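\documentclass[a4paper]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{epigraph}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{propos}[lemma]{Proposition}
\newtheorem{corol}[lemma]{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{The Typical Ambiguity of Information Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multivariate mutual informations $I_k$ of $n$ binary variables are exactly as numerous as the parameters of their joint law. Baudot, Tapia, Bennequin and Goaillard \cite{BTBG} proved that they determine this law up to a finite ambiguity. We ask how large the ambiguity is for a law drawn uniformly from the probability simplex, and we show that it is doubly exponential. Once a set of vanishing relative volume is removed, the laws fall into classes of
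\[(2e/\pi)^{(1/2+o(1))\,2^n}\]
elements having exactly the same information functions. The conditional entropy of the law given all these functions is $(0.3956\ldots+o(1))\,2^n$ bits. Moreover, in mean square, no estimate of the law computed from them does asymptotically better than the uniform law, even up to relabeling. The proof identifies most of the $I_k$ with squared Walsh coefficients, and then solves the resulting phase retrieval problem for the deterministic Walsh matrix.
\end{abstract}

\epigraph{\textit{``Can one hear the shape of a drum?''}}{Mark Kac}

\tableofcontents

\section{Introduction}

This article measures how much of a probability law is left undetermined by its information functions. We consider $n$ binary variables $X_1,\dots,X_n$, whose joint law $P$ is a point of the open simplex $\Delta$ of dimension $N-1$, where $N=2^n$. Each non-empty set of $k$ variables has a joint entropy $H_k$ and a mutual information $I_k$. Either family of $N-1$ numbers determines the other. Following \cite{BTBG}, we call this collection the \emph{landscape} of $P$, and we keep the record of which set carries which value. Two laws with the same landscape will be called \emph{twins}.\\

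The functions $I_k$ go back to McGill \cite{McGill} and Hu Kuo Ting \cite{Hu}, and their functional independence was studied by Te Sun Han \cite{Han78}. Baudot, Tapia, Bennequin and Goaillard made the landscape the basis of a method of data analysis. In support of it they proved that a binary law has only finitely many twins \cite[Section 2.3]{BTBG}. Their induction allows two choices for each set of variables, hence at most $2^{N-1}$ twins. In the other direction, exchanging the two values of some variables gives a generic law $N$ twins, which no observer would care to distinguish. They noticed that these exchanges do not account for everything when $n=2$. Whether the landscape is a faithful description of an ordinary law depends on where the ordinary number of twins lies between $N$ and $2^{N-1}$, and this question does not seem to have been raised.

Later works on the resolving power of entropies concern other situations. James and Crutchfield \cite{JC} exhibited particular laws with equal entropies and very different structures. Thakor, Chan and Grant \cite{TCG} showed that entropies characterize a law when the variables given by all the binary partitions of its support are adjoined. Close to independence, $I_k$ is approximately a quadratic form in the interactions of order $k$, as Han showed \cite{Han80}. Menesse and colleagues \cite{Menesse} recently obtained the whole Taylor series in Fourier coordinates, on the domain where no state has more than twice its uniform probability. A random law is far outside this domain, since a proportion $e^{-2}$ of its states violates the condition.\\

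Our answer is governed by the constant
\begin{equation}\label{c}
c=\tfrac12\ln\frac{2e}{\pi}=\ln 2-\Big(\tfrac12\ln(2\pi e)-1\Big)=0.2742\ldots,\qquad e^c=1.3154\ldots
\end{equation}
Given its landscape, a uniformly random law is spread over $e^{(c+o(1))N}$ twins whose weights agree to exponential order (Theorem \ref{main} and Corollary \ref{count}). These twins are so dispersed that the landscape gives asymptotically no help in estimating the probabilities of the states (Theorem \ref{blind}).

The problem turns out to be one of phase retrieval: the signs of the Walsh coefficients of a positive vector must be found from their magnitudes. For such problems, Barbier and colleagues \cite{Barbier} proved exact entropy formulas when the matrix has independent entries. Maillard and colleagues \cite{Maillard} studied rotationally invariant matrices, and observed numerically that subsampled Hadamard matrices behave like random orthogonal ones. Here the matrix is imposed and contains no randomness. The closest result is due to Gorini, Jones, Kunisky and Pesenti \cite{GJKP}, who determined the dynamics of polynomial iterations of the Walsh matrix after removal of the constant direction. We need a variant with an independent signal and non-polynomial functions, and we prove it by a different method.\\

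We first describe the sheets on which the landscape is injective, and show that for a random law it is close to the Walsh power spectrum. Second, we compute the ambiguity, from below by a comparison of densities and from above by an estimation procedure. Third, we deduce that the law cannot be reconstructed even approximately. The estimation procedure is analyzed in the Methods section, where one scalar inequality is verified with a short table of numerical integrals. An appendix bounds the quadrature errors.

\section{Results}

\subsection{Information functions and Walsh coordinates}

Logarithms are natural. We put $\Omega=\{0,1\}^n$, write $\langle\cdot\rangle$ for the average over $\Omega$, and denote by $\mathcal S$ the set of non-empty subsets of $[n]$. For $T\subset[n]$, let $f_T(x)=2^{|T|}P(X_T=x_T)$ and
\[
D_T=|T|\ln 2-H(X_T;P)=\langle f_T\ln f_T\rangle .
\]
For a family $(F_T)$ we write $\M_SF_T=\sum_{T\subset S}(-1)^{|S\setminus T|}F_T$ for its M\"obius transform. The mutual information of a set $S$ of $k$ variables is $I_k(X_S)=\sum_{T\subset S}(-1)^{|T|-1}H(X_T;P)$. We normalize the landscape as the vector $L=(L_S)_{S\in\mathcal S}$, where
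\begin{equation}
L_S=2N\,\M_SD_T=\begin{cases}2N(-1)^kI_k(X_S)&\text{if }k\ge2,\\ 2N(\ln2-I_1(X_S))&\text{if }k=1.\end{cases}
\end{equation}
In particular $|L_S|\le 2nN^2$.

Let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, and let $W$ be the $\mathcal S\times\Omega$ matrix with entries $N^{-1/2}\chi_S(x)$. Then $WW^\top$ is the identity, and $W^\top W$ subtracts from a vector its average. We use $y=W(NP)$ as coordinates on $\Delta$, so that
\begin{equation}\label{fT}
f_T=1+N^{-1/2}\sum_{\emptyset\ne A\subset T}y_A\chi_A .
\end{equation}
The map $NP\mapsto y$ is an isometry. Hence the volume of the simplex in these coordinates is
\begin{equation}\label{vol}
|\Delta|=\sqrt N\,N^N/N!=e^{N+O(1)}.
\end{equation}

\subsection{The sheets of the information coordinates}

For $S\in\mathcal S$ define
\[
\Theta_S=\sqrt N\,\langle\chi_S\ln f_S\rangle ,
\]
and let $\varsigma_S$ be its sign, with $\varsigma_S=+1$ when $\Theta_S=0$. For one variable $\Theta_S$ is a multiple of the logit, and for two variables it is a multiple of the logarithm of the odds ratio. In general these are the multivariate logistic parameters of Glonek and McCullagh \cite{GM}. The next statement is the finiteness argument of \cite{BTBG}, with the branches made explicit.

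\begin{propos}\label{sheets}
The law $P$ is determined by $L$ and $\varsigma=(\varsigma_S)$. The Jacobian determinant of $y\mapsto L$ is $J=\prod_S2\Theta_S$.
\end{propos}

\begin{proof}
By \eqref{fT}, $L_S$ depends only on the $y_A$ with $A\subset S$, and $y_S$ occurs only in the term $D_S$. So the Jacobian matrix is triangular, and
\[
\frac{\partial L_S}{\partial y_S}=2\Theta_S,\qquad \frac{\partial^2L_S}{\partial y_S^2}=2\langle 1/f_S\rangle>0.
\]
When the $y_A$, $A\subsetneq S$, are known, $L_S$ is a strictly convex function of $y_S$ on the interval where $f_S>0$. Its value and the sign of its derivative determine $y_S$. We conclude by induction on $|S|$.
\end{proof}

From now on $P$ is uniformly distributed on $\Delta$, and $\PP,\E$ refer to this randomness. The $\Theta_S$ are analytic and not identically zero, so $J\neq0$ almost surely. By a change of variables on each sheet, $L$ has a density $\varrho$, and the conditional law of $P$ given $L$ is carried by the twins, with weights
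\begin{equation}\label{weight}
w(P)=\frac{1}{|\Delta|\,|J(P)|\,\varrho(L(P))}.
\end{equation}
The information that the landscape misses is the discrete entropy $H(P\mid L)=H(\varsigma\mid L)=-\E\ln w(P)$.

\subsection{Mutual informations as a power spectrum}

We realize the random law as
\[
NP(x)=\frac{1+\xi_x}{1+\bar\xi},\qquad \bar\xi=\langle\xi\rangle,
\]
where the $1+\xi_x$ are independent exponential variables of mean $1$. Recall that $P$ and $\bar\xi$ are independent. Put $Y=W\xi$. By the central limit theorem, the pairs $(Y_S,Y_{S'})$, $S\ne S'$, converge in law, uniformly, to a pair of independent standard Gaussian variables.

\begin{lemma}\label{spectrum}
There is $\delta>0$ such that, for $S$ uniform in $\mathcal S$ and independent of $\xi$,
\begin{equation}\label{close}
\PP\big(|L_S-Y_S^2|+|\Theta_S-Y_S|>N^{-\delta}\big)=O(N^{-\delta}).
\end{equation}
Moreover each moment of $\ln|\Theta_S|$ and of $\ln|Y_S|$ is bounded, uniformly in $n$ and in a fixed $S$.
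\end{lemma}

\begin{proof}
Fix $S$ and let $k=|S|$. For $T\subset[n]$, let $\xi_T(x)$ be the average of $\xi$ on the cell $\{x':x'_T=x_T\}$. Its values on the $2^{|T|}$ cells are independent, with variance $\mu_T=2^{|T|}/N$, and $\E|\xi_T|^j\le C_j\mu_T^{j/2}$.

We begin with $\Theta_S=\sqrt N\langle\chi_S\ln(1+\xi_S)\rangle$ and $Y_S=\sqrt N\langle\chi_S\xi_S\rangle$. On each cell $1+\xi_S=\Gamma/\nu$, where $\Gamma$ is a Gamma variable of shape $\nu=1/\mu_S$. We have $\mathrm{Cov}(\ln\Gamma,\Gamma)=1$ and $\nu^{-1}\le\Var\ln\Gamma\le\nu^{-1}+\nu^{-2}$. Therefore $\Theta_S$ and $Y_S$ are centered, their variances lie in $[1,2]$, and
\begin{equation}\label{theta}
\E(\Theta_S-Y_S)^2\le 2^k/N.
\end{equation}
Both are sums of independent log-concave variables, hence log-concave, and so their densities are uniformly bounded. This gives the assertion on logarithms.

By Hoeffding's inequality, the proportion of sets with $k>0.51n$ is bounded by a negative power of $N$. We therefore assume $k\le0.51n$. Let $\varphi(z)=(1+z)\ln(1+z)-z$. Since $1+\xi_T=(1+\bar\xi)f_T$, we have $\langle\varphi(\xi_T)\rangle=(1+\bar\xi)D_T+\varphi(\bar\xi)$. The transform $\M_S$ annihilates constants, so
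\[
(1+\bar\xi)L_S=2N\,\M_S\langle\varphi(\xi_T)\rangle .
\]
Uniformly on $z\ge-1$ we have $\varphi(z)=z^2/2-z^3/6+z^4/12+O(|z|^5)$. We treat the four terms in turn, using $\sum_{T\subset S}\theta^{|T|}=(\theta+1)^k$ and $\M_S\theta^{|T|}=(\theta-1)^k$.

\emph{Degree two.} Parseval's identity gives $\langle\xi_T^2\rangle=\bar\xi^2+N^{-1}\sum_{\emptyset\neq A\subset T}Y_A^2$. Thus $\M_S\langle\xi_T^2\rangle=Y_S^2/N$.

\emph{Degree three.} Expanding the cube, we find
\[
\M_S\langle\xi_T^3\rangle=N^{-3}\sum_{x,x',x''}K(x,x',x'')\,\xi_x\xi_{x'}\xi_{x''},\qquad K=\prod_{i\in S}\big(4\cdot\mathbf 1_{x_i=x_i'=x_i''}-1\big).
\]
The mean of $K^2$ over all triples is $3^k$, and the mean of $K(x,x,x')^2$ over all pairs is $5^k$. Also $K(x,x,x)=3^k\le N$ and $\sum_xK(x,x,x')=N$. We split the sum according to the coincidences of the three points.
\begin{itemize}
\item The terms with three distinct points are orthogonal up to permutation. They contribute $O(3^{k/2}N^{-3/2})$ in $L^2$.
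\item When exactly two points coincide, write $\xi_x^2\xi_{x'}=(\xi_x^2-1)\xi_{x'}+\xi_{x'}$. The first parts are orthogonal for different unordered pairs, and contribute $O(5^{k/2}N^{-2})$ in $L^2$. The second parts add up to $3(N-3^k)N^{-2}\bar\xi$, which is $O(N^{-3/2})$ in $L^2$.
\item The diagonal contributes $O(3^kN^{-2})$ in $L^1$.
\end{itemize}

\emph{Degree four.} Since $\E\xi_T^4=3\mu_T^2+6\mu_T^3$, the mean of $\M_S\langle\xi_T^4\rangle$ is $3\cdot3^kN^{-2}+6\cdot7^kN^{-3}$. By independence of the cells, $\langle\xi_T^4\rangle$ has standard deviation $O(2^{-|T|/2}\mu_T^2)$. These deviations add up to $O((1+2^{3/2})^kN^{-2})$.

\emph{Remainder.} Its $L^1$ norm is $O(\sum_{T\subset S}\mu_T^{5/2})=O((1+2^{5/2})^kN^{-5/2})$.

For $k\le0.51n$ we have $3^k\le N^{0.81}$, $(1+2^{3/2})^k\le N^{0.99}$ and $(1+2^{5/2})^k\le N^{1.4}$. Hence
\[
\E\big|(1+\bar\xi)L_S-Y_S^2\big|=O(N^{-0.01}).
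\]
Together with $\E\bar\xi^2=1/N$, $\E Y_S^2=1$ and \eqref{theta}, Markov's inequality gives \eqref{close}.
\end{proof}

\begin{remark}
Thus, for most sets of variables, $2N(-1)^kI_k$ follows approximately a $\chi^2$ law with one degree of freedom. For a random law the sign of most $I_k$ is dictated by the parity of $k$.
\end{remark}

\subsection{The ambiguity of a random law}

\begin{thm}\label{main}
Let $P$ be uniform on the simplex of laws of $n$ binary variables. As $n\to\infty$, the quantity $-2^{-n}\ln w(P)$ converges in $L^1$ to $c=\frac12\ln(2e/\pi)$. In particular
\[
H(P\mid L)=(c+o(1))\,2^n .
\]
\end{thm}

The upper bound uses two scalar estimation problems. Let $1+\xi_*$ be exponential of mean $1$, and let $G,Z_*$ be standard Gaussian, all three being independent. Put
\[
m_1(a)=\E\Var\big(\xi_*\mid\sqrt a\,\xi_*+Z_*\big),\qquad m_2(b)=\E\Var\big(G\mid |G|,\ \sqrt b\,G+Z_*\big),\qquad u_i=1/m_i .
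\]
In a Gaussian channel, $-m_i'$ is the mean of the square of the conditional variance \cite{GWSV}. Hence $u_i'\ge1$, and each $u_i$ is an increasing bijection from $[0,\infty)$ to $[1,\infty)$. Let $a(u)$ and $b(u)$ be the inverses of $u_1$ and $u_2$.

\begin{lemma}\label{unique}
The function $\tau(u)=1+a(u)+b(u)-u$ is an increasing bijection from $[1,\infty)$ to $[0,\infty)$.
\end{lemma}

We set $m(t)=1/\tau^{-1}(t)$, a continuous function with $m(0)=1$. Now suppose that, besides the landscape, we observe a noisy copy $R_t=\sqrt t\,\xi+Z$, where $Z$ is an independent standard Gaussian vector in $\R^\Omega$. Let
\[
e_n(t)=N^{-1}\,\E\big\|\xi-\E[\xi\mid L,R_t]\big\|^2\le1 .
\]

\begin{propos}\label{estimation}
For every $t>0$, $\limsup_ne_n(t)\le m(t)$.
\end{propos}

These two statements are proved in Section \ref{methods}. We also use the identity of Guo, Shamai and Verd\'u \cite{GSV}: for a square integrable vector $\zeta$, the derivative of $I(\zeta;\sqrt t\,\zeta+Z)$ with respect to $t$ is half the minimal mean square error. The idea of bounding an entropy by integrating the error of an iterative decoder comes from coding theory \cite{MMU}, and was used with Gaussian channels in \cite{DAM}.

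\begin{proof}[Proof of Theorem \ref{main}]
\emph{Lower bound.} Let $\gamma$ be the density of $G^2$. For $0<\epsilon<1$ define the probability density
\[
\gamma_\epsilon(\ell)=(1-\epsilon)\min\big(\gamma(\ell),\ell^+/\epsilon\big)+\frac{C_\epsilon}{1+\ell^2},\qquad \ell\in\R,
\]
where $C_\epsilon>0$ normalizes it. The function $\ln\gamma_\epsilon$ is Lipschitz, and it is $O(n)$ on the range of the $L_S$. Since $\prod_S\gamma_\epsilon(\ell_S)$ has integral $1$,
\[
\PP\Big(\varrho(L)<e^{-\epsilon N}\prod_S\gamma_\epsilon(L_S)\Big)\le e^{-\epsilon N}.
\]
Outside this event, \eqref{vol}, \eqref{weight} and Proposition \ref{sheets} give
\[
-\frac1N\ln w(P)\ \ge\ 1-\epsilon-o(1)+\frac1N\sum_S\ln\big(2|\Theta_S|\,\gamma_\epsilon(L_S)\big).
\]
By Lemma \ref{spectrum}, replacing $(\Theta_S,L_S)$ by $(Y_S,Y_S^2)$ changes the last average by $o(1)$ in $L^1$. The new terms have bounded fourth moments and are asymptotically pairwise independent. So the average converges in probability to $\E\ln(2|G|\gamma_\epsilon(G^2))$. By monotone convergence, applied to the first term of $\gamma_\epsilon$, the lower limit of this number as $\epsilon\to0$ is at least
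\[
\E\ln\big(2|G|\gamma(G^2)\big)=\ln2-\tfrac12\ln(2\pi e)=c-1 .
\]
As $w\le1$, we have proved
\begin{equation}\label{lower}
\E\big(c+N^{-1}\ln w(P)\big)^+\longrightarrow0 .
\end{equation}

\emph{Upper bound.} Let $t_1=\tau(u)$, $a=a(u)$ and $b=b(u)$. The substitution $t=\tau(\cdot)$ gives
\[
\frac12\int_0^{t_1}m=\frac12\int_0^am_1+\frac12\int_0^bm_2-\frac12\ln u .
\]
By \cite{GSV}, the second term is an information about the sign of $G$, so it is at most $\ln2$. The first term is $h(\xi_*+\sigma Z_*)+\frac12\ln(a/2\pi e)$, where $h$ is the differential entropy and $\sigma=a^{-1/2}$. The density of $1+\xi_*+\sigma Z_*$ is $e^{-x+\sigma^2/2}\Phi(x/\sigma-\sigma)$, where $\Phi$ is the Gaussian distribution function. By dominated convergence its entropy tends to $1$ as $\sigma\to0$. Since $a\le u$, letting $u\to\infty$ gives
\begin{equation}\label{area}
\frac12\int_0^\infty m\le 1-\tfrac12\ln(2\pi e)+\ln 2=c .
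\end{equation}
On the other hand, $\varsigma$ is a function of $\xi$. Applying \cite{GSV} conditionally on $L$, we obtain
\begin{equation}\label{fano}
H(P\mid L)\le I(\xi;R_{t_1}\mid L)+\sum_SH(\varsigma_S\mid R_{t_1})=\frac N2\int_0^{t_1}e_n+\sum_SH(\varsigma_S\mid R_{t_1}).
\end{equation}
Let us guess $\varsigma_S$ by the sign of $(WR_{t_1})_S=\sqrt{t_1}\,Y_S+(WZ)_S$. By Lemma \ref{spectrum}, the mean probability of error tends to $\PP(G(\sqrt{t_1}G+Z_*)<0)$, which vanishes as $t_1\to\infty$. By Fano's inequality and concavity, the last sum in \eqref{fano}, divided by $N$, tends to $0$ when $n\to\infty$ and then $t_1\to\infty$. Proposition \ref{estimation}, Fatou's lemma and \eqref{area} now give $\limsup H(P\mid L)/N\le c$. With \eqref{lower}, this is convergence in $L^1$.
\end{proof}

\begin{corol}\label{count}
There are sets $\mathcal T_n\subset\Delta$, of relative volume tending to $1$, such that every law of $\mathcal T_n$ has
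\[
(2e/\pi)^{(1/2+o(1))2^n}
\]
twins in $\mathcal T_n$, the $o(1)$ being uniform. Moreover, for fixed $\epsilon>0$, measurable sets that contain at most $e^{(c-\epsilon)N}$ laws of each landscape have relative volume tending to $0$.
\end{corol}

\begin{proof}
Choose $\epsilon_n\to0$ such that $\mathcal G_n=\{|\ln w+cN|\le\epsilon_nN\}$ has probability tending to $1$. Obtain $\mathcal T_n$ from $\mathcal G_n$ by removing the classes of twins in which $\mathcal G_n$ has total weight less than $1/2$. This costs a probability at most $2(1-\PP(\mathcal G_n))$. Each remaining class has between $\frac12e^{(c-\epsilon_n)N}$ and $e^{(c+\epsilon_n)N}$ elements in $\mathcal T_n$. A set as in the second assertion has probability at most $1-\PP(\mathcal G_n)+e^{(\epsilon_n-\epsilon)N}$.
\end{proof}

In terms of coding, $(c/\ln2+o(1))N=(0.3956\ldots+o(1))N$ additional bits are necessary and sufficient to recover most laws from their landscapes.

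\subsection{Application to the reconstruction of a law from its landscape}

The twins of a law could be numerous and still be close to each other, up to relabeling. The next theorem excludes this. Let $U$ be the uniform law on $\Omega$. For the Euclidean norm, $\E\|P-U\|^2=(N-1)/(N(N+1))$.

\begin{thm}\label{blind}
Suppose that each landscape $\ell$ is measurably assigned a list $\mathcal Q(\ell)$ of at most $K_n$ laws, where $\ln K_n=o(2^n)$. Then
\[
\E\min_{Q\in\mathcal Q(L)}\|P-Q\|^2\ \ge\ (1-o(1))\,\E\|P-U\|^2 .
\]
\end{thm}

\begin{proof}
Fix $t>0$, and split the integral in \eqref{fano} at $t$. Theorem \ref{main}, Proposition \ref{estimation} and \eqref{area} give
\[
\liminf_n\frac1NI(\xi;R_t\mid L)\ \ge\ c-\frac12\int_t^\infty m\ \ge\ \frac12\int_0^tm .
\]
Let $Q$ be the first nearest law of the list and $\Lambda$ its index, so that $H(\Lambda)=o(N)$. The vector $NQ-1$ is a function of $(L,\Lambda)$. By the chain rule and \cite{GSV},
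\[
I(\xi;R_t\mid L)\le H(\Lambda)+I(\xi;R_t\mid L,\Lambda)\le o(N)+\frac t2\,\E\|\xi-(NQ-1)\|^2 .
\]
The vector $\xi-(NP-1)=\bar\xi NP$ has mean square norm at most $2$. Therefore $\liminf N\,\E\|P-Q\|^2\ge t^{-1}\int_0^tm$, and this tends to $1$ as $t\to0$.
\end{proof}

\begin{remark}
Closing a list under all relabelings of the variables and of their values multiplies its size by at most $2^nn!=e^{o(N)}$. One may also reveal exactly all the marginal laws of at most $0.49n$ variables. By the proof of Proposition \ref{sheets}, they are determined by $L$ and $o(N)$ signs. They change neither the constant $c$ nor the conclusion of Theorem \ref{blind}.
\end{remark}

\section{Discussion}

The second expression in \eqref{c} explains the constant. By Lemma \ref{spectrum}, a typical $I_k$ gives the magnitude of one Walsh coefficient and forgets its sign, which leaves $\ln2$ of uncertainty for each set of variables. Most choices of the signs produce a vector with Gaussian-looking entries, some of them negative. The term $\frac12\ln(2\pi e)-1$, which is the divergence of the exponential law from the Gaussian law of the same mean and variance, is the price of positivity. The upper bound says that the arithmetic structure of the Walsh matrix gives no discount on this price.

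For data analysis, the local and the global properties of the information coordinates are thus very different. Locally they determine almost every law, as shown in \cite{BTBG}. Globally they describe the strength of the interactions and leave open about two fifths of a bit for the orientation of each one. These conclusions concern a uniformly random law. They do not apply directly to the structured laws met in gene expression, and our error terms decay too slowly to give numerical information for small $n$.

Two questions remain open. First, we count the twins after removing a negligible set. For the complete set of twins of a random law, Corollary \ref{count} gives the lower bound $e^{(c-o(1))N}$, but we have not excluded a larger number of twins of negligible total weight. Second, Lemma \ref{unique} is specific to the exponential law. For Dirichlet priors with a small parameter, the price of positivity exceeds $\ln2$, and the answer must take another form.

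\section{Methods}\label{methods}

\subsection{Gaussian behavior of Walsh iterations}

A smooth function is called \emph{moderate} if it and each of its derivatives grow at most polynomially. For a deterministic $B$, we write $A\prec B$ if $\|A\|_{L^r}=O(N^\epsilon B)$ for all $r<\infty$ and $\epsilon>0$, uniformly in the indices that $A$ carries. This relation is stable under products, and under maxima over polynomially many indices. For a function $A$ of a standard Gaussian vector, the Poincar\'e inequality in $L^r$ says that $\|\nabla A\|\prec B$ implies $A-\E A\prec B$.

Let $\omega_x$, $x\in\Omega$, and $\omega_*$ be independent standard Gaussian vectors of $\R^3$. Let $F_k:\R^3\times\R\to\R^2$ and $g_k:\R^2\to\R$ be moderate functions, independent of $n$, with $g_k(-q)=-g_k(q)$. Applying them site by site, define
\begin{equation}\label{iter}
p^0=0,\qquad q^k=WF_k(\omega,p^k),\qquad p^{k+1}=W^\top g_k(q^k).
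\end{equation}
The Gaussian model of this iteration starts from $p^0_*=0$. The vector $q_*^k$ is centered Gaussian with covariance $\E\,F_kF_k^\top(\omega_*,p_*^k)$. The variable $p_*^{k+1}$ is centered Gaussian with variance $\E\,g_k(q_*^k)^2$, and is independent of $\omega_*$.

\begin{lemma}\label{SE}
Suppose that $F_k(\omega_*,p_*^k)$, $\partial_pF_k(\omega_*,p_*^k)$ and $\nabla g_k(q_*^k)$ have mean zero for every $k$. Then, for each fixed $k$ and each moderate $\psi$,
\[
\E\psi(\omega_x,p_x^k)-\E\psi(\omega_*,p_*^k)\prec N^{-1/2},\qquad \E\psi(q_S^k)-\E\psi(q_*^k)\prec N^{-1/2}.
\]
\end{lemma}

\begin{proof}
\emph{Symmetry.} An affine bijection of $\Omega=\mathbb F_2^n$ acts on $\R^\Omega$ by a permutation matrix $\Pi$, and $W\Pi=\widetilde\Pi W$ for a signed permutation matrix $\widetilde\Pi$. Since the $g_k$ are odd, replacing $\omega$ by $\Pi\omega$ replaces $p^k$ by $\Pi p^k$ and $q^k$ by $\widetilde\Pi q^k$. Thus the law of $(\omega_x,p_x^k)$ does not depend on $x$, and the law of $q^k_S$ is symmetric and does not depend on $S$. As $\sum_xp_x^k=0$, all the entries are centered. By induction, the chain rule and the Poincar\'e inequality show that the Jacobian of each iterate with respect to $\omega$ has operator norm $\prec1$, and that its entries are $\prec1$.

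We order the iterates as $p^0,q^0,p^1,\dots$. The conclusion is trivial for $p^0$. We fix another iterate and assume the conclusion for the preceding ones.

\emph{Products of derivatives.} Call \emph{chain} a product $C=W_jD_j\cdots W_1D_1W_0$, with $j\ge0$, in which the $W_i$ are alternately $W$ and $W^\top$. Each $D_i$ is a diagonal matrix of the suitable size, whose entries are one component of $\partial_pF_k(\omega_x,p_x^k)$ or of $\nabla g_k(q_S^k)$, for a preceding iterate. We have $\|C\|\prec1$, and the hypotheses give $\E\tr D_i\prec N^{1/2}$. We claim that
\begin{equation}\label{chain}
\text{every entry of a chain is }\prec N^{-1/2}.
\end{equation}
This is clear for $j=0$, and we argue by induction on $j$. Write $C=C'D_iC''$. The contribution of $D_i$ to the gradient of an entry $C_{\alpha\beta}$ is obtained by applying a matrix of norm $\prec1$ to the vector $(C'_{\alpha l}C''_{l\beta})_l$. This vector has norm $\prec N^{-1/2}$, since $C'$ and $C''$ are shorter chains. Hence $C_{\alpha\beta}-\E C_{\alpha\beta}\prec N^{-1/2}$.

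It remains to bound the mean. The chains are equivariant, because $\nabla g_k$ is even. Multiply $\E C$, where necessary, by $W^\top$ on the left and by $W$ on the right, so as to get an $\Omega\times\Omega$ matrix. This matrix annihilates the constants and commutes with the affine group, which is doubly transitive. So it is a multiple of $W^\top W$. Consequently $\E C$ is $\theta$ times one of the matrices $W$, $W^\top$, $W^\top W$, $WW^\top$, with $\theta\prec1$. This settles the case of even $j$.

For odd $j$ we have $(N-1)\theta=\E\tr C$. The product $W_0W_j$ is the identity, up to a projector of rank at most one. Up to an error $\prec1$, the trace of $C$ is therefore $\tr D_1$ if $j=1$, and $\tr(D_jC'D_1)$, with $C'$ a shorter chain, if $j\ge3$. In both cases its mean is $\prec N^{1/2}$. So $\theta\prec N^{-1/2}$, and \eqref{chain} is proved.

\emph{Covariances.} Let $A$ be the vector $q_S^k$ or $(\omega_x,p_x^{k+1})$, according to the iterate considered. Let $A_*$ be its Gaussian model, with covariance $\Sigma$. In the first case,
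\[
\sum_Sq_S^k(q_S^k)^\top=N\langle F_kF_k^\top\rangle-N\langle F_k\rangle\langle F_k\rangle^\top,
\]
and $\langle F_k\rangle\prec N^{-1/2}$ by the induction hypothesis and the Poincar\'e inequality. In the second case, $\|p^{k+1}\|=\|g_k(q^k)\|$ and $\E[\omega_xp_x^{k+1}]=\E[\partial p_x^{k+1}/\partial\omega_x]$. This derivative is a sum of boundedly many entries of chains, multiplied by factors $\prec1$. In both cases, symmetry and the induction hypothesis give $\mathrm{Cov}(A)-\Sigma\prec N^{-1/2}$.

\emph{Gaussian approximation.} By the chain rule, the Hessian of a component of $A$ with respect to $\omega$ is a sum of matrices $B^\top DB$, one for each component of each preceding application of an $F_k$ or a $g_k$. Here $B$ is the Jacobian of the input of that application, and $D$ is block diagonal. The block of $D$ at a site is the Hessian of the function at this site, multiplied by the derivative of the component of $A$ with respect to its output. The latter is a sum of boundedly many entries of chains. So the Hessians of the components of $A$ have operator norm $\prec N^{-1/2}$.

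We conclude by the second order Poincar\'e argument of Chatterjee \cite{Chatterjee} and of Nourdin, Peccati and Reinert \cite{NPR}. Gaussian integration by parts gives $\E[A_i\psi(A)]=\sum_j\E[\Gamma_{ij}\partial_j\psi(A)]$, where
\[
\Gamma_{ij}=\int_0^1\nabla A_j(\omega)\cdot\E'\big[\nabla A_i\big(\theta\omega+\sqrt{1-\theta^2}\,\omega'\big)\big]\,d\theta
\]
and $\E'$ averages over an independent copy $\omega'$. We have $\E\Gamma=\mathrm{Cov}(A)$, and the bound on the Hessians gives $\|\nabla\Gamma_{ij}\|\prec N^{-1/2}$. Hence $\Gamma-\Sigma\prec N^{-1/2}$. Take $A_*$ independent of $\omega$ and put $A^\theta=\sqrt\theta A+\sqrt{1-\theta}A_*$. Then
\[
\frac{d}{d\theta}\E\psi(A^\theta)=\frac12\sum_{i,j}\E\big[(\Gamma_{ij}-\Sigma_{ij})\,\partial_i\partial_j\psi(A^\theta)\big]\prec N^{-1/2},
\]
and we integrate over $\theta\in[0,1]$.
\end{proof}

\subsection{Estimation from the landscape and a noisy copy}

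We prove Proposition \ref{estimation}, assuming Lemma \ref{unique}. The procedure is the orthogonal, or vector, approximate message passing of \cite{MaPing,RSF}. Fix $t>0$ and define
\[
a_0=t,\qquad b_k=t+u_1(a_k)-1-a_k,\qquad a_{k+1}=t+u_2(b_k)-1-b_k .
\]
Since $u_i'\ge1$, both updates are non-decreasing and take values at least $t$. A fixed point satisfies $u_1(a)=u_2(b)=1+a+b-t$. By Lemma \ref{unique} there is exactly one, and the sequence increases to it. Thus
\begin{equation}\label{conv}
m_1(a_k)\longrightarrow m(t).
\end{equation}
Let $\eta_k(r)=\E[\xi_*\mid a_k\xi_*+\sqrt{a_k}Z_*=r]$. The derivatives of $\eta_k$ are the cumulants of a truncated Gaussian law, which is log-concave with variance at most $1/a_k$. So each of them is bounded.

From the landscape we form the magnitudes $\widehat Y_S=\min\big(n,(L_S^+)^{1/2}\big)$. Starting from $r^0=0$, we compute
\begin{equation}\label{algo}
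\widehat\xi^{\,k}=\eta_k(\sqrt t\,R_t+r^k),\qquad s^k=W\big(u_1(a_k)\widehat\xi^{\,k}-r^k\big),\qquad r^{k+1}=W^\top\big(u_2(b_k)\widehat Y\tanh(\widehat Ys^k)-s^k\big),
\end{equation}
where products are taken entry by entry. The vector $\widehat\xi^{\,k}$ is a function of $(L,R_t)$.

We compare it with an iteration of the form \eqref{iter}. At each site write $\xi=(\omega_1^2+\omega_2^2)/2-1$ and $Z=\omega_3$. Put $r=(a_k-t)\xi+p$ and
\[
F_k=\Big(\xi,\ u_1(a_k)\,\eta_k(t\xi+\sqrt tZ+r)-r\Big),\qquad g_k(y,s)=u_2(b_k)\,y\tanh(ys)-s-(a_{k+1}-t)y .
\]
These functions are moderate and $g_k$ is odd.

The hypotheses of Lemma \ref{SE} follow from one scalar computation. Let $\zeta$ be centered with variance $1$. We observe $r=\beta\zeta+\sqrt\beta Z'$ and some side information, where $Z'$ is standard Gaussian and independent of $\zeta$ and of the side information. Let $\widehat\zeta$ be the conditional mean, and $1/u$ its mean square error. Then $\partial_r\widehat\zeta$ is the conditional variance, $\E\widehat\zeta r=\beta$, and $\E\widehat\zeta^2=\E\zeta\widehat\zeta=1-1/u$. So, with $\beta'=u-1-\beta$, the variable $o=u\widehat\zeta-r$ satisfies
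\begin{equation}\label{scalar}
\E o=\E\,\partial_ro=0,\qquad \E\zeta o=\beta',\qquad\E o^2=\beta'^2+\beta' .
\end{equation}
Suppose that $p_*^k$ has variance $a_k-t$, as it does for $k=0$. Apply \eqref{scalar} with $\zeta=\xi_*$, $\beta=a_k-t$ and the side information $\sqrt t\,\xi_*+Z_*$. The argument of $\eta_k$ is a sufficient statistic, and $\beta'=b_k$. We obtain the hypotheses on $F_k$, and $q_*^k$ has the law of $(G,b_kG+\sqrt{b_k}Z')$.

Next apply \eqref{scalar} with $\zeta=G$, $\beta=b_k$ and the side information $|G|$. Now $\beta'=a_{k+1}-t$ and $g_k=o-\beta'G$. So $\E g_k^2=a_{k+1}-t$, $\E\partial_sg_k=0$, and $0=\E Gg_k=\E\partial_yg_k+b_k\E\partial_sg_k$. This completes the induction. By Lemma \ref{SE}, the estimate $\eta_k(\sqrt tR_t+(a_k-t)\xi+p^k)$ of $\xi$ has a mean square error per site that tends to $m_1(a_k)$.

Because $W^\top Y=\xi-\bar\xi$, the vectors $(a_k-t)\xi+p^k$ obey the recursion \eqref{algo} for $r^k$, with two changes: $\widehat Y$ is replaced by $|Y|$, and $(a_{k+1}-t)\bar\xi$ is added to each entry of $r^{k+1}$. Both changes are negligible. When $|Y_S|\le n$ we have $(\widehat Y_S-|Y_S|)^2\le|L_S-Y_S^2|$, and $\E e^{|Y_S|/2}$ is bounded. So Lemma \ref{spectrum} and the Cauchy--Schwarz inequality give $\E\|\widehat Y-|Y|\|^2=O(N^{1-\delta'})$ for some $\delta'>0$. The $\eta_k$ are Lipschitz, $\|W\|=1$, and for $|y|\le n$,
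\[
|y\tanh(ys)-y'\tanh(y's')|\le n^2|s-s'|+2|y-y'| .
\]
After $k$ steps the two estimates therefore differ in norm by at most $C_kn^{2k}\big(\|\widehat Y-|Y|\|+\sqrt N|\bar\xi|\big)$, whose mean square is $o(N)$. Hence $\limsup_ne_n(t)\le m_1(a_k)$ for every $k$, and \eqref{conv} ends the proof.\qed

\subsection{Uniqueness of the fixed point: analytical estimates}

We turn to Lemma \ref{unique}. Put $\kappa_1=u_1'(a(u))$ and $\kappa_2=u_2'(b(u))$. Since $\tau'=1/\kappa_1+1/\kappa_2-1$ and $\tau(1)=0$, we have to show that $\tau$ is unbounded and that
\begin{equation}\label{goal}
(\kappa_1-1)(\kappa_2-1)<1\qquad\text{for all }u>1 .
\end{equation}

\paragraph{The sign channel.} A random sign observed with signal to noise ratio $\theta^2$ has mean square error $e^{-\theta^2/2}\E\,\mathrm{sech}(\theta Z_*)$. The function $\mathrm{sech}$ is the Fourier transform of the density $\frac12\mathrm{sech}(\pi x/2)$, which has variance $1$. Taking $\theta^2=bG^2$, multiplying by $G^2$, and integrating over $Z_*$ and $G$, we get
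\begin{equation}\label{m2}
m_2(b)=\frac12\int_\R\mathrm{sech}(\pi x/2)\,\big(1+b(1+x^2)\big)^{-3/2}dx .
\end{equation}
The Cauchy--Schwarz inequality gives $m_2m_2''\ge\frac53m_2'^2$. Therefore
\begin{equation}\label{rho}
\kappa_2=\rho(b)\,u^{1/3},\quad\text{where }\rho=-m_2'\,m_2^{-5/3}\text{ is non-increasing and }\rho(0)=3 .
\end{equation}

\paragraph{The exponential channel.} Let $\sigma=a^{-1/2}$. The observation is equivalent to $z=Z_*+(1+\xi_*)/\sigma-\sigma$. Given $z$, the variable $(1+\xi_*)/\sigma$ is a Gaussian variable of mean $z$ and variance $1$, conditioned to be positive. Its mean and variance are
\[
M(z)=z+\Phi'(z)/\Phi(z),\qquad V(z)=M'(z)=1+zM-M^2 .
\]
By Sampford's inequalities \cite{Sampford}, $V'>0$, and $V$ increases from $0$ to $1$. Define $v=\E V(z)$ and $s=\E V(z)^2$, where
\begin{equation}\label{vs}
\E V(z)^j=\int_\R V(z)^j\,\sigma e^{-\sigma z-\sigma^2/2}\Phi(z)\,dz .
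\end{equation}
Then $v=a/u$ and $\kappa_1=s/v^2$. As $\sigma$ decreases from $\infty$ to $0$, the variable $z$ increases, and $v$ increases from $0$ to $1$.

\begin{lemma}\label{large}
For $\sigma\ge5$ we have $\kappa_1\le1.485$.
\end{lemma}

\begin{proof}
Let $\lambda=V'/V$. From $M'=V=1+zM-M^2$ we find
\[
\lambda=\frac{(1-V)(M^2-V)}{MV},\qquad\lambda'=2(1-V)-\frac{M\lambda}{V}.
\]
The function $\lambda$ is positive and tends to $0$ at both infinities; at $-\infty$ it is equivalent to $2/|z|$. At its maximum the two formulas give $M^2=V+2V^2$ and $\lambda^2=4V(1-V)^2/(1+2V)$. The last expression is largest at $V=1/4$. So $\lambda\le\lambda_0=\sqrt{3/8}$ everywhere.

Put $f=V/\E V$ and $g=e^{\lambda_0z}/\E e^{\lambda_0z}$. The difference $g-f$ has mean zero and changes sign once, from negative to positive, while $g+f$ is increasing. Hence $\E(g^2-f^2)\ge0$, that is
\[
\kappa_1\le\E g^2=e^{3/8}\Big(1+\frac{(\lambda_0/\sigma)^2}{1-2\lambda_0/\sigma}\Big)\le1.485 .\qedhere
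\]
\end{proof}

\begin{lemma}\label{convex}
The quantity $s$ is a convex function of $v$. Between two values of $\sigma$ at which $(v,\kappa_1)$ equals $(v',\kappa')$ and $(v'',\kappa'')$, we have
\begin{equation}\label{chord}
\kappa_1\le\max(\kappa',\kappa'')\,\frac{(v'+v'')^2}{4v'v''}.
\end{equation}
\end{lemma}

\begin{proof}
This is the classical rule of signs for Laplace transforms. Let $\sigma'<\sigma<\sigma''$, and choose $\alpha,\beta$ such that $g=V^2-\alpha V-\beta$ has mean zero for $\sigma'$ and for $\sigma''$. The Laplace transform of $g\Phi$ vanishes twice, so $g$ changes sign at least twice. As $V$ is increasing, the signs of $g$ are exactly $+,-,+$.

Choose $\alpha',\beta'$ such that $e^{-\sigma z}-\alpha'e^{-\sigma'z}-\beta'e^{-\sigma''z}$ vanishes at the two zeros of $g$. After division by $e^{-\sigma'z}$, this is a strictly concave function of $e^{-(\sigma''-\sigma')z}$, so its sign is opposite to that of $g$. Integrating it against $g\Phi$ shows that $g$ has negative mean for $\sigma$, which is the convexity. It follows that $s\le\max(\kappa',\kappa'')\,((v'+v'')v-v'v'')$. We divide by $v^2$ and maximize over $v$.
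\end{proof}

\subsection{Uniqueness of the fixed point: computational result}

The following values come from the integrals \eqref{m2} and \eqref{vs}. Their relative errors are below $2\cdot10^{-4}$ (see Appendix \ref{quad}). For the sign channel:
\begin{center}
\begin{tabular}{c|cccccccc}
$b$&0&0.04&0.07&0.12&0.2&0.3&0.5&0.8\\\hline
$u_2(b)$&1&1.1142&1.1960&1.3299&1.5435&1.8144&2.3792&3.2927\\
$\rho(b)$&3&2.6641&2.5443&2.4246&2.3196&2.2488&2.1800&2.1370
\end{tabular}
\end{center}
For the exponential channel, the values are in the left half of the next table.
\begin{center}
\begin{tabular}{cccc|cccc}
$\sigma$&$v$&$u$&$\kappa_1$&$\overline\kappa_1$&$b$&$\overline\kappa_2$&$(\overline\kappa_1-1)(\overline\kappa_2-1)$\\\hline
5&0.038341&1.0433&1.1640&1.485&0&3.05&$<0.995$\\
3.5&0.074555&1.0949&1.3098&1.462&0&3.10&$<0.971$\\
3&0.097924&1.1347&1.3818&1.409&0&3.14&$<0.876$\\
2.5&0.13287&1.2042&1.4536&1.489&0.04&2.84&$<0.900$\\
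2&0.18689&1.3377&1.5006&1.546&0.07&2.81&$<0.989$\\
1.75&0.22477&1.4528&1.5041&1.518&0.12&2.75&$<0.907$\\
1.5&0.27278&1.6293&1.4887&1.520&0.12&2.86&$<0.968$\\
1.25&0.33387&1.9169&1.4519&1.505&0.2&2.89&$<0.955$\\
1&0.41178&2.4285&1.3931&1.469&0.3&3.03&$<0.953$\\
0.75&0.51115&3.4780&1.3140&1.411&0.5&3.31&$<0.950$\\
0.5&0.63762&6.2734&1.2186&1.332&0.8&3.95&$<0.980$
\end{tabular}
\end{center}
In the right half, $\overline\kappa_1$ and $\overline\kappa_2$ are upper bounds for $\kappa_1$ and $\kappa_2$ on the whole interval of $u$ between the preceding row and the current one. For the first row this interval starts at $u=1$. The bound $\overline\kappa_1$ comes from Lemma \ref{large} in the first row and from \eqref{chord} in the others. The bound $\overline\kappa_2$ is $\rho(b)u^{1/3}$, with the $b$ and the $u$ of the row. It is valid by \eqref{rho}, because $u_2(b)$ does not exceed the left end of the interval. All the bounds are rounded upward by enough to absorb the errors. This proves \eqref{goal} for $\sigma\ge1/2$.

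Now let $\sigma\le1/2$. The chord joining the point $(v,s)$ of the last row to the limit point $(1,1)$ has slope greater than $1.39$. By Lemma \ref{convex}, $s\le1-1.39(1-v)$, and so
\[
\kappa_1-1\le\frac{(1-v)(v-0.39)}{v^2},\qquad \frac{d\ln(1-v)}{d\ln a}=-\frac{v-s}{1-v}\le-0.39,\qquad\frac{d\ln u}{d\ln a}=\frac sv\le1 .
\]
Thus $(1-v)u^{0.39}$ is non-increasing in $u$, and so is $(1-v)u^{1/3}$. The last row and the value of $\rho(0.8)$ then give $(1-v)\kappa_2\le1.43$. Consequently
\[
(\kappa_1-1)(\kappa_2-1)\le\frac{(v-0.39)(v+0.43)}{v^2}=1-\frac{0.1677-0.04\,v}{v^2}<1,
\]
which completes the proof of \eqref{goal}.

Finally, $\tau=1+b-u(1-v)$. We have just seen that $u(1-v)=O(u^{0.61})$, whereas \eqref{rho} gives $b\ge(u^{2/3}-1)/2$. So $\tau\to\infty$, and Lemma \ref{unique} is proved.\qed

\appendix
\section{Appendix: accuracy of the quadratures}\label{quad}

The tables involve four integrals over $\R$ with positive integrands, namely $m_2$, $-m_2'$, $v$ and $s$. They can be certified by the trapezoidal rule. Suppose that a function is analytic in the strip $|\mathrm{Im}\,z|<d$, tends to $0$ uniformly at infinity there, and has $L^1$ norm at most $B$ on each horizontal line. Then the rule of step $\epsilon$ has error at most $2B/(e^{2\pi d/\epsilon}-1)$ \cite[Theorem 5.1]{TW}. We take $d=1/2$, and check that the modulus of each integrand at $x+iy$ is at most $7$ times its value at $x$.

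For the sign channel, $|\mathrm{sech}(\pi(x+iy)/2)|\le\sqrt2\,\mathrm{sech}(\pi x/2)$. The number $1+(x+iy)^2$ has real part at least $\frac34(1+x^2)$ and modulus at most $\frac54(1+x^2)$. The factor is therefore at most $\sqrt2\cdot\frac54\cdot(\frac43)^{5/2}<4$.

For the exponential channel, let $\zeta$ be the truncated Gaussian variable of parameter $x$, minus its mean. Then $|\E e^{iy\zeta}|\ge1-y^2V(x)/2\ge7/8$, so that $\Phi$ has no zero in the strip, and
\[
V(x+iy)=\frac{\E\zeta^2e^{iy\zeta}}{\E e^{iy\zeta}}-\Big(\frac{\E\zeta e^{iy\zeta}}{\E e^{iy\zeta}}\Big)^2 .
\]
Hence $|V(x+iy)|\le(\frac87+\frac{64}{49})V(x)\le2.45\,V(x)$. Also $|\Phi(x+iy)|\le e^{1/8}\Phi(x)$, and $2.45^2e^{1/8}<7$.

With step $1/4$, the relative error on each of the four integrals is thus at most $14/(e^{4\pi}-1)<5\cdot10^{-5}$. This gives $u$, $\kappa_1$ and $\rho$ with the accuracy used above.

\end{document}
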